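# A SHORT PROOF OF THE EXACT $\mathbf L^2$ ERROR FORMULA FOR SHIFT-INVARIANT DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the formula of Blu and Unser for the expected, shift-averaged squared $\mathbf L^2$ error of a density estimate built from independent samples on a uniform grid. At each point, the estimate is a shifted Riemann sum. Parseval's identity in the shift then produces the bias and variance kernels together, without the two approximation theorems on which the original proof rests.

The argument only requires the density and the two generating functions to be square-integrable, the formula being an equality in $[0,\infty]$. It also gives the shift-averaged error of each individual data set.

## 1. INTRODUCTION

Many tasks in statistics and signal processing require an unknown probability density $p$ to be recovered from independent samples $x_1,\dots,x_N$. Linear methods do this by smoothing the empirical measure

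$$p_\delta(x)=\frac1N\sum_{i=1}^N\delta(x-x_i).\tag{1}$$

Smoothing by convolution gives the Parzen estimate [1], whose mean integrated squared error has a classical Fourier expression [2]. Blu and Unser [3, Thm. 1] found the corresponding expression for estimates that are expanded on the translates of one function, when the error is averaged over the position of the grid.

Their proof treats bias and variance separately, and imports a shift-averaging theorem for each. The first [4] is quoted under conditions of Sobolev smoothness, boundedness and Riesz stability. The second [5] is applied to the measure $p-p_\delta$. The formula has been used since [6], but we know of no other proof of it.

Here we replace both theorems by one use of Parseval's identity. The ingredients are not new. Averaging over the phase of a grid appears in Park and Schowengerdt [7], and for periodic signals in [8]. It is customary to view a quasi-interpolant as a discretized convolution (see, e.g., [9]). Computing the mean square of a shifted lattice sum by Parseval's identity is the method of Kendall [10], and our last step is the one used for Parzen estimates [2]. Our contribution is to apply Kendall's method at a fixed point $x$, before taking any Fourier transform in $x$. This reduces the whole proof to a few lines.

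## 2. DESCRIPTION

We keep the notation of [3]: $f_\tau=f(\cdot-\tau)$, $f_{h,n}(x)=h^{-1/2}f(h^{-1}x-n)$ and $\hat f(\omega)=\int f(x)e^{-j\omega x}\,\mathrm dx$. The Kronecker symbol is $\delta_k$, expectation is $\mathcal E\{\cdot\}$, and $\|\cdot\|$ is the norm of $\mathbf L^2(\mathbb R)$.

Given a step $h>0$ and two possibly complex-valued functions $\varphi$ and $\tilde\varphi$, the estimate is

$$\mathcal Q_hp_\delta=\sum_{n\in\mathbb Z}\langle p_\delta,\tilde\varphi_{h,n}\rangle\,\varphi_{h,n},\qquad \langle p_\delta,\tilde\varphi_{h,n}\rangle=\frac1N\sum_{i=1}^N\tilde\varphi_{h,n}(x_i)^*.\tag{2}$$

Its expected shift-averaged error is

$$\bar\eta(p)^2=\frac1h\int_0^h\mathcal E\big\{\|p_\tau-\mathcal Q_h(p_\delta)_\tau\|^2\big\}\,\mathrm d\tau.\tag{3}$$

For $\varphi,\tilde\varphi\in\mathbf L^2$, the proof below shows that the series $\mathcal Q_h(p_\delta)_\tau(x)$ converges absolutely for almost every $(x,\tau)$, so that (3) is well defined.

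With $a_k(\omega)=\hat{\tilde\varphi}(\omega)^*\,\hat\varphi(\omega+2k\pi)$, the two kernels of [3] are

$$E(\omega)=\sum_{k\in\mathbb Z}|\delta_k-a_k(\omega)|^2,\qquad S(\omega)=\sum_{k\in\mathbb Z}|a_k(\omega)|^2.\tag{4}$$

We use two textbook facts.

*Parseval.* Let $F\in\mathbf L^1(\mathbb R)$. Since the intervals $[-n,1-n)$ tile the line, Fubini's theorem shows that $\sum_nF(u-n)$ converges absolutely almost everywhere, is integrable over a period, and has Fourier coefficients $\hat F(2k\pi)$. Hence, for any constant $c$,

$$\int_0^1\Big|c-\sum_{n\in\mathbb Z}F(u-n)\Big|^2\mathrm du=\sum_{k\in\mathbb Z}\big|c\,\delta_k-\hat F(2k\pi)\big|^2.\tag{5}$$

*Plancherel.* If $f,g,\psi\in\mathbf L^2$, then $g*\psi$ is the inverse Fourier transform of the integrable function $\hat g\hat\psi$, and

$$\|f-g*\psi\|^2=\int|\hat f-\hat g\hat\psi|^2\,\frac{\mathrm d\omega}{2\pi}.\tag{6}$$

Both identities hold in $[0,\infty]$. Indeed, by uniqueness, a function with square-summable Fourier coefficients, or with a square-integrable Fourier transform, is itself square-integrable.

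## 3. MAIN RESULTS

**Theorem 1** (the formula of Blu and Unser). *Let $x_1,\dots,x_N$ be independent samples from a density $p\in\mathbf L^2$, let $\varphi,\tilde\varphi\in\mathbf L^2$, and let $h>0$. Then, as an equality in $[0,\infty]$,*

$$\bar\eta(p)^2=\int|\hat p(\omega)|^2E(h\omega)\frac{\mathrm d\omega}{2\pi}+\frac1N\int\big(1-|\hat p(\omega)|^2\big)S(h\omega)\frac{\mathrm d\omega}{2\pi}.\tag{7}$$

*Proof:* Replacing $x_i$ by $x_i/h$, $p$ by $hp(h\,\cdot)$ and the step by $1$ multiplies both sides by $h$. So we take $h=1$.

Fix the samples and set

$$g(t)=\frac1N\sum_{i=1}^N\tilde\varphi(x_i-t)^*,\qquad \psi_k(t)=\varphi(t)e^{-2jk\pi t}.$$

These functions are in $\mathbf L^2$, and $\hat g\hat\psi_k=a_k\hat p_\delta$. For each $x$, the product $F_x(t)=g(x-t)\varphi(t)$ is integrable, and $\hat F_x(2k\pi)=(g*\psi_k)(x)$.

By (2), the value of the error $p_\tau-\mathcal Q_1(p_\delta)_\tau$ at the point $x+\tau$ is

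$$p(x)-\sum_ng(n-\tau)\varphi(x+\tau-n)=p(x)-\sum_nF_x(x+\tau-n).$$

Integrate its squared modulus over $\tau$ using (5), where $u=x+\tau$ runs over one period. Then integrate over $x$ using (6). This gives

$$\int_0^1\|p_\tau-\mathcal Q_1(p_\delta)_\tau\|^2\,\mathrm d\tau=\sum_k\|\delta_k\,p-g*\psi_k\|^2=\sum_k\int|\delta_k\,\hat p-a_k\,\hat p_\delta|^2\,\frac{\mathrm d\omega}{2\pi}.\tag{8}$$

Finally, $\hat p_\delta(\omega)$ is the average of the $N$ independent variables $e^{-j\omega x_i}$, each of mean $\hat p(\omega)$ and variance $1-|\hat p(\omega)|^2$. Therefore

$$\mathcal E\big\{|\delta_k\,\hat p-a_k\,\hat p_\delta|^2\big\}=|\hat p|^2\,|\delta_k-a_k|^2+\frac{1-|\hat p|^2}{N}\,|a_k|^2.$$

Taking the expectation of (8) and summing over $k$ by (4) gives (7). All the sums, integrals and expectations that we exchanged have nonnegative terms, so Tonelli's theorem applies. □

The order of the operations is what keeps the proof short. Transforming in $x$ at a fixed shift leads to the aliased spectrum $\sum_k\hat g(\omega+2k\pi)e^{-j(\omega+2k\pi)\tau}$, which need not converge absolutely even for a histogram. Integrating over the shift first avoids this series and the cross terms of its square.

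The two theorems imported in [3] are not used. They are themselves instances of the computation in (8), which only needs $p$ and $g$ to be in $\mathbf L^2$. For $f\in\mathbf L^2$ and bounded $\hat{\tilde\varphi}$, take $\hat g=\hat{\tilde\varphi}^*\hat f$ and replace $p$ by $f$ or by $0$. This gives the shift averages of $\|f_\tau-\mathcal Q_1f_\tau\|^2$ and of $\|\mathcal Q_1f_\tau\|^2$, respectively.

**Remark** (the hypotheses of [3]). In [3], $p$ has Sobolev smoothness greater than $1/2$, the function $\tilde\varphi$ has a bounded Fourier transform, and $\varphi$ satisfies the Riesz condition $0<A\le\sum_k|\hat\varphi(\omega+2k\pi)|^2\le B<\infty$. In particular $p,\varphi\in\mathbf L^2$. We check, with $h=1$, that no case of this setting is lost.

(i) If $\tilde\varphi\in\mathbf L^2$, Theorem 1 applies. The error is finite because $S\le B|\hat{\tilde\varphi}|^2$, $E\le2+2S$ and $|\hat p|\le 1$. Moreover $\int_0^1\sum_n|g(n-\tau)|^2\,\mathrm d\tau=\|g\|^2<\infty$. So, for almost every $\tau$, the series defining the estimate also converges in $\mathbf L^2$, necessarily to its pointwise sum.

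(ii) If $\tilde\varphi\notin\mathbf L^2$, then (7) reads $\infty=\infty$. On the right, $S\ge A|\hat{\tilde\varphi}|^2$ is not integrable at infinity, where $\hat p\to0$. On the left,

$$\mathcal E\{|g(t)|^2\}\ge N^{-1}\mathcal E\{|\tilde\varphi(x_1-t)|^2\}.$$

Indeed, if $g(t)$ has a finite second moment, then so does each of its independent summands (freeze the other samples), and the inequality follows from the formula for the variance of an average. Integrating over $t$ gives $\mathcal E\{\|g\|^2\}=\infty$. The lower Riesz bound then yields $2\bar\eta(p)^2+2\|p\|^2\ge A\,\mathcal E\{\|g\|^2\}=\infty$. Here an expansion whose coefficients are not square-summable, and which therefore diverges in $\mathbf L^2$, is assigned infinite norm.

Since the expectation was taken only in the last step, the proof also describes each data set separately.

**Corollary 1.** *Under the hypotheses of Theorem 1, let $\chi(x)=\int\varphi(x+t)\tilde\varphi(t)^*\,\mathrm dt$, and let $p_\chi=h^{-1}\chi(h^{-1}\cdot)*p_\delta$ be the kernel estimate with this (not necessarily positive) window. For every value of the samples,*

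$$\frac1h\int_0^h\|p_\tau-\mathcal Q_h(p_\delta)_\tau\|^2\,\mathrm d\tau=\|p-p_\chi\|^2+\int|\hat p_\delta(\omega)|^2\sum_{k\ne0}|a_k(h\omega)|^2\,\frac{\mathrm d\omega}{2\pi}.\tag{9}$$

*Proof:* Since $\hat\chi=a_0$, it suffices to isolate the term $k=0$ in (8) and rescale. □

The last term of (9) is the cost of using a grid, and it can be computed from the data without knowing $p$. For the histogram, $\chi$ is the triangular window, which is the limit of Scott's averaged shifted histograms [11]. Huang [12] studied the same averaging for wavelet estimates.

## 4. CONCLUSION

For a square-integrable density and square-integrable generators, the error formula of Blu and Unser follows from Parseval's identity in the shift, Plancherel's identity in space, and the variance of an average. Neither smoothness nor a basis condition is needed. The asymptotic analysis of [3], which starts from this formula and requires further assumptions, has not been revisited here.

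## 5. REFERENCES

[1] E. Parzen, "On estimation of a probability density function and mode," *Ann. Math. Statist.*, vol. 33, pp. 1065–1076, 1962.

[2] G. S. Watson and M. R. Leadbetter, "On the estimation of the probability density, I," *Ann. Math. Statist.*, vol. 34, pp. 480–491, 1963.

[3] T. Blu and M. Unser, "Quantitative $L^2$ approximation error of a probability density estimate given by its samples," in *Proc. IEEE ICASSP*, vol. III, pp. 952–955, 2004.

[4] T. Blu and M. Unser, "Quantitative Fourier analysis of approximation techniques: Part I—Interpolators and projectors," *IEEE Trans. Signal Process.*, vol. 47, no. 10, pp. 2783–2795, 1999.

[5] T. Blu and M. Unser, "Approximation error for quasi-interpolators and (multi-) wavelet expansions," *Appl. Comput. Harmon. Anal.*, vol. 6, no. 2, pp. 219–251, 1999.

[6] P. del Aguila Pla and M. Unser, "Bona fide Riesz projections for density estimation," arXiv:2204.13606, 2022.

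[7] S. K. Park and R. A. Schowengerdt, "Image sampling, reconstruction, and the effect of sample-scene phasing," *Appl. Opt.*, vol. 21, no. 17, pp. 3142–3151, 1982.

[8] M. Jacob, T. Blu, and M. Unser, "Sampling of periodic signals: A quantitative error analysis," *IEEE Trans. Signal Process.*, vol. 50, no. 5, pp. 1153–1159, 2002.

[9] W. Gao, L. Hu, X. Sun, and X. Zhou, "Quasi-interpolation with random sampling centers," arXiv:2512.19988, 2025.

[10] D. G. Kendall, "On the number of lattice points inside a random oval," *Quart. J. Math.*, vol. 19, pp. 1–26, 1948.

[11] D. W. Scott, "Averaged shifted histograms: Effective nonparametric density estimators in several dimensions," *Ann. Statist.*, vol. 13, pp. 1024–1040, 1985.

[12] S.-Y. Huang, "Density estimation by wavelet-based reproducing kernels," *Statist. Sinica*, vol. 9, pp. 137–151, 1999.
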